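# THE LINEAR RESPONSE EIGENVALUE PROBLEM WITHOUT DEFINITENESS: COMPUTING THE UNSTABLE MODES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimization principles of Bai and Li for the linear response eigenvalue problem require its two symmetric $n\times n$ blocks $K$ and $M$ to be positive semidefinite. We assume instead that $\|K\|,\|M\|\le1$ and that the two blocks together have at most $\nu\ge1$ negative eigenvalues. We show that, in exact arithmetic and with high probability, $O(\varepsilon^{-1}(\nu\log(1/\delta)+\log n))$ matrix-vector products locate all eigenvalues with imaginary part at least $\varepsilon$ to a forward error $\delta\le\varepsilon/3$. No assumption is made on eigenvalue separation, diagonalizability, or conditioning. For small $\varepsilon$, $\delta\le\varepsilon^2$, and large $n$, we prove a matching lower bound for all adaptive randomized algorithms. We also show that the structure-preserving projection onto a randomly started pair of Krylov subspaces captures these eigenvalues at the same cost, and that it can report a false instability only shortly after the number of negative eigenvalues of the projected blocks increases. When $K$ and $M$ are bounded perturbations of one nonnegative diagonal matrix, a preconditioned method has a cost independent of the norm of that matrix.

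**Key words.** eigenvalue, linear response, random phase approximation, instability, Morse index, Krylov subspace, matrix-vector complexity

**AMS subject classifications.** 65F15, 15A18, 47B50, 68Q17

## 1. Introduction.

This paper concerns the linear response (LR) eigenvalue problem

$$Hz\equiv\begin{bmatrix}0&K\\ M&0\end{bmatrix}\begin{bmatrix}y\\ x\end{bmatrix}=\lambda\begin{bmatrix}y\\ x\end{bmatrix},\tag{1.1}$$

where $K$ and $M$ are real symmetric $n\times n$ matrices, accessible through products with vectors. The eigenvalues of $H$ are the square roots, with both signs, of those of $KM$.

When $K$ and $M$ are positive semidefinite and one of them is definite, all eigenvalues are real. For this case Bai and Li [1, 2] extended the minimization principle of Thouless [22], introduced a structure-preserving projection $H_{\rm SR}$, and built conjugate gradient methods on the two. At the end of [2] they point out that definiteness fails in some applications, and they ask for efficient methods for such large scale problems. A nonreal eigenvalue then describes an unstable mode, and its imaginary part is the growth rate.

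Some restriction is needed, because every real square matrix is a product of two real symmetric ones. A natural parameter is the *Morse index* $n_-(K)+n_-(M)$, where $n_-$ counts negative eigenvalues. It is the number of directions in which the energy of the reference state decreases. Unless stated otherwise, we assume

$$\|K\|\le1,\qquad\|M\|\le1,\qquad n_-(K)+n_-(M)\le\nu,\qquad\nu\ge1.\tag{1.2}$$

Both blocks may be indefinite and singular, and $H$ may be defective. For $0<\delta\le\varepsilon\le1$ we consider the following task.

**Problem $\mathrm P(\varepsilon,\delta)$.** *Find a set $\Lambda\subset\mathbb C$ such that every eigenvalue of $H$ with $|\operatorname{Im}\lambda|\ge\varepsilon$ is within $\delta$ of $\Lambda$, and every point of $\Lambda$ is within $\delta$ of an eigenvalue of $H$.*

The error here is a forward error, not a residual. Multiplicities are not requested.

The convergence analysis in [21] and recent structure-preserving solvers [15, 19] rely on definiteness. For indefinite problems there are dense reductions [17] and indefinite Lanczos methods [18], while index theorems [12, 16] bound the number of unstable modes without locating them. The closest convergence results concern Padé approximation. Gonchar [10] proved convergence for rational perturbations of Markov functions, and Derevyagin and Derkach did so for generalized Nevanlinna functions (see [5] and the references therein). Asymptotic rates for one negative square are given in [6]. These results describe the limit for one fixed function. We know of no earlier bound on the cost of $\mathrm P(\varepsilon,\delta)$ that is uniform over the class (1.2) and sublinear in $n$, as the bounds of Kuczyński and Woźniakowski [13] are for the symmetric eigenvalue problem.

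We will show that, for any fixed failure probability,

$$O\!\left(\frac{\nu\log(2/\delta)+\log n}{\varepsilon}\right)\tag{1.3}$$

products with $K$ and $M$ solve $\mathrm P(\varepsilon,\delta)$. The same products determine the entire spectrum to Hausdorff distance $\varepsilon$. We will also show that no adaptive randomized algorithm improves on (1.3) by more than a constant factor when $\varepsilon$ is small, $\delta\le\varepsilon^2$, and $n$ is large.

Moreover, the projection $H_{\rm SR}$ remains useful after its minimization property is lost. On a randomly started pair of Krylov subspaces, it approximates every eigenvalue with $|\operatorname{Im}\lambda|\ge\varepsilon$ after (1.3) steps, however close the process comes to a breakdown. Counting the negative eigenvalues of the projected blocks then gives a test that excludes false instabilities.

Section 2 gives the polynomial estimate that replaces definiteness. Section 3 analyzes the structure-preserving projection. Section 4 proves (1.3) and treats preconditioning. Section 5 states the lower bound, whose proof is in the appendix, and section 6 discusses what remains open.

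**Notation.** The norm $\|\cdot\|$ is the Euclidean or spectral norm, $\sigma(A)$ is the spectrum of $A$, and $\sigma_{\mathbb R}(A)=\sigma(A)\cap\mathbb R$. A maximum over the empty set is $0$. For a polynomial $p$, we set $p^\#(t)=\overline{p(\bar t)}$ and let $\|p\|_1$ be the sum of the moduli of its coefficients. $T_j$ is the Chebyshev polynomial of degree $j$. The letters $c$ and $C$ denote positive absolute constants. Arithmetic is exact, and cost means the number of matrix-vector products.

## 2. A substitute for definiteness.

Write

$$H=BS,\qquad B=\begin{bmatrix}0&I\\ I&0\end{bmatrix},\qquad S=\begin{bmatrix}M&0\\0&K\end{bmatrix}.\tag{2.1}$$

More generally, let $\mathcal P_\nu$ be the class of products $A=BS$ of Hermitian matrices with $\|B\|,\|S\|\le1$ and $n_-(S)\le\nu$. After scaling, it includes the Bethe–Salpeter matrices, and $\mathrm i$ times the Hamiltonian matrices, of Morse index at most $\nu$. For any product $A=BS$ of Hermitian matrices, $\sigma(A)$ is symmetric about the real axis and $p(A)^*S=Sp^\#(A)$.

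We use Pontryagin's theorem [9, section 5.12]: *if $\Sigma$ is a nonsingular Hermitian matrix and $\Sigma\widetilde A$ is Hermitian, then $\widetilde A$ has an invariant subspace of dimension $n_-(\Sigma)$ on which $\Sigma$ is negative semidefinite.* The next two results are the classical construction of a definitizing polynomial [14], with singular $S$ allowed and with explicit constants.

**LEMMA 2.1.** *Let $A=BS$ with $B,S$ Hermitian, of any norm, and $n_-(S)\le\nu$. There is a monic polynomial $p$ of degree at most $\nu$, with all zeros in $\sigma(A)$, such that $p(A)^*Sp(A)\succeq0$.*

*Proof.* Write $S=Y\Sigma Y$, where $Y=|S|^{1/2}$ and $\Sigma$ is Hermitian and unitary with $n_-(\Sigma)=n_-(S)$. The matrix $\widetilde A=YBY\Sigma$ has the same spectrum as $A$ and satisfies $YA=\widetilde AY$. Let $\mathcal L$ be its invariant subspace from Pontryagin's theorem, and let $p^\#$ be the characteristic polynomial of $\widetilde A|_{\mathcal L}$.

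The range of $p(\widetilde A)$ is $\Sigma$-orthogonal to $\mathcal L$. If it contained a vector $v$ with $v^*\Sigma v<0$, then $\Sigma$ would be negative semidefinite on $\mathcal L+\operatorname{span}(v)$, which has dimension $n_-(\Sigma)+1$. This is impossible. Hence $p(A)^*Sp(A)=Yp(\widetilde A)^*\Sigma p(\widetilde A)Y\succeq0$. ∎

**THEOREM 2.2.** *Let $A=BS\in\mathcal P_\nu$ and $q=pp^\#$, with $p$ from Lemma 2.1. Let $f$ be any rational function without poles in $\sigma(A)$.*

1. *We have $Sq(A)f(A)\succeq0$ whenever $f\ge0$ on $\sigma_{\mathbb R}(A)$, and in all cases*
$$\|Sq(A)f(A)\|\le2^{\deg q}\max_{\sigma_{\mathbb R}(A)}|f|.\tag{2.2}$$
2. *Every nonreal eigenvalue of $A$ is a zero of $q$.*
3. *There is a monic polynomial $q_1$, independent of $f$, of degree $d\le2\nu+1$ and with all zeros in $\sigma(A)$, such that*
$$\|q_1(A)f(A)\|\le2^{d}\max_{\sigma_{\mathbb R}(A)}|f|.\tag{2.3}$$

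*Proof.* By Hermite interpolation we may take $f$ to be a polynomial. The matrix $P=Sq(A)$ satisfies $P\succeq0$, $\|P\|\le2^{\deg q}$, and $PA=A^*P$. Therefore $TP^{1/2}v=P^{1/2}Av$ defines a self-adjoint operator $T$ on the range of $P$. The characteristic polynomial of $A$ annihilates $T$, so $\sigma(T)\subseteq\sigma_{\mathbb R}(A)$. Item 1 follows from $Pf(A)=P^{1/2}f(T)P^{1/2}$.

Multiplying by $B$, we obtain

$$\|Aq(A)f(A)\|\le2^{\deg q}\max_{\sigma_{\mathbb R}(A)}|f|.\tag{2.4}$$

For item 2, choose $f$ equal to $0$ on $\sigma_{\mathbb R}(A)$ and to $1$ at the given eigenvalue.

For item 3, take $q_1(t)=tq(t)$ if $A$ is singular. If $A$ has no real eigenvalue, then (2.4) gives $q(A)=0$, and we take $q_1=q$. Otherwise, let $\zeta$ be a real eigenvalue of smallest modulus, take $q_1(t)=(t-\zeta)q(t)$, and apply (2.4) to $f(t)(t-\zeta)/t$. This suffices because $|(t-\zeta)/t|\le2$ on $\sigma_{\mathbb R}(A)$. ∎

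As a consequence, the dimension in Elsner's perturbation bound [8] can be replaced by $2\nu+2$.

**COROLLARY 2.3.** *Let $A\in\mathcal P_\nu$ and $0<\delta\le1$. If $\|E\|\le(\delta/2)^{2\nu+2}$, then every eigenvalue of $A+E$ is within $\delta$ of $\sigma(A)$.*

*Proof.* Let $\zeta_1,\dots,\zeta_d$ be the zeros of $q_1$. Newton's interpolation formula for $1/(z-t)$ gives

$$(zI-A)^{-1}=\sum_{j=1}^d\frac{\prod_{i<j}(A-\zeta_iI)}{\prod_{i\le j}(z-\zeta_i)}+\frac{q_1(A)(zI-A)^{-1}}{q_1(z)}.$$

If $\operatorname{dist}(z,\sigma(A))\ge\delta$, then by (2.3) the norm of this matrix is at most $\sum_{j=0}^d2^j\delta^{-j-1}<(2/\delta)^{2\nu+2}$. Thus $zI-A-E$ is nonsingular. ∎

*Remark* 2.1. The exponent is sharp for LR problems. Take $n=\nu+1$. Let $M$ have ones in the positions $i+j=n+1$, let $K$ have ones in the positions $i+j=n$, and let all other entries vanish. The Morse index is $\nu$, and $KM$ is a nilpotent Jordan block. Changing $K_{nn}$ to $t$ produces the eigenvalues given by $\lambda^{2\nu+2}=t$.

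## 3. The structure-preserving projection.

### 3.1. Krylov pairs.

Given $g\in\mathbb R^n$, at step $k$ let

$$V=[g,KMg,\dots,(KM)^{k-1}g],\qquad U=MV,\qquad W=U^{\rm T}V.$$

We call the step *regular* if $W$ is nonsingular. With $Z=\operatorname{diag}(V,U)$, $S_Z=Z^{\rm T}SZ$, and $B_Z=Z^{\rm T}BZ$, the projection $H_{\rm SR}$ of [2, (2.2)] is then similar to

$$\widehat H=B_Z^{-1}S_Z=\begin{bmatrix}0&W^{-1}U^{\rm T}KU\\ W^{-\rm T}V^{\rm T}MV&0\end{bmatrix}.$$

Forming it takes $2k$ products. Its eigenvalues, the *Ritz values*, do not depend on the bases chosen for the two subspaces.

Let $z_0=[g^{\rm T},0]^{\rm T}=Zc_0$. The columns of $Z$ are the vectors $H^iz_0$, $0\le i<2k$. Since $HZc=Zc'$ implies $S_Zc=B_Zc'$, at a regular step we have

$$u(H)z_0=Zu(\widehat H)c_0\qquad\text{for }\deg u<2k.\tag{3.1}$$

Define a linear functional on polynomials by $s(u)=z_0^{\rm T}Su(H)z_0$. Then

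$$s(uv^\#)=(v(H)z_0)^*S\,(u(H)z_0).\tag{3.2}$$

We first check that a random start does not break down prematurely.

**LEMMA 3.1.** *There is an integer $k_*$ such that, for almost every $g$, the regular steps are exactly $1,\dots,k_*$. The Ritz values at step $k_*$ are eigenvalues of $H$ and include all the nonzero ones.*

*Proof.* Let $\chi$ be the monic generator of the ideal $\{u\in\mathbb R[t]:Mu(KM)=0\}$, and let $k_*=\deg\chi$. On $\mathbb R[t]/(\chi)$ define $\varphi_g(u)=g^{\rm T}Mu(KM)g$. Then $W=[\varphi_g(t^{i+j})]_{0\le i,j<k}$, which is singular for $k>k_*$.

Every nonzero ideal of $\mathbb R[t]/(\chi)$ contains $\chi/\pi$ for some irreducible factor $\pi$ of $\chi$. The symmetric matrices $M(\chi/\pi)(KM)$ are nonzero, so some $g$ has $\varphi_g(\chi/\pi)\ne0$ for all $\pi$. For this $g$ the form $\varphi_g(uv)$ is nondegenerate, and hence every functional has the form $\varphi_g(w\,\cdot)$. Each $w$ near $1$ is a square $v^2$, and $\varphi_g(v^2\,\cdot)=\varphi_{v(KM)g}$. Thus the functionals generated by starting vectors contain an open set.

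For $k\le k_*$, the determinant $\det[\varphi(t^{i+j})]_{0\le i,j<k}$ is a nonzero polynomial in the functional $\varphi$, as one sees by taking $\varphi(t^{k-1})=1$ and $\varphi(t^i)=0$ for $i<k-1$. Therefore $\det W$ is a nonzero polynomial in $g$.

At step $k_*$, the upper right block of $\widehat H$ is the companion matrix of $\chi$, and the lower left block is $I$. The last assertion follows because $\chi$ divides the minimal polynomial of $KM$, which in turn divides $t\chi(t)$. ∎

We will also need the estimate

$$|T_j(z)|\ge\sinh(j\varepsilon/2)\ge\tfrac14e^{j\varepsilon/2}\qquad\text{if }|\operatorname{Im}z|\ge\varepsilon,\quad\varepsilon\le1\le j\varepsilon.\tag{3.3}$$

To see it, write $z=\cos(\phi+\mathrm i\psi)$. Then $|\sinh\psi|\ge\varepsilon$, so $|\psi|\ge\varepsilon/2$, and $|T_j(z)|\ge|\sinh j\psi|$.

### 3.2. No instability is missed.

Ritz values can have arbitrarily large modulus when $W$ is nearly singular. The argument below therefore uses only the inertia of the projected problem.

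**THEOREM 3.2.** *Assume* (1.2), *$0<\delta\le\varepsilon\le1$, and $0<\eta<1$. Let $g$ be a standard Gaussian vector, and set*

$$k_0=\left\lceil C\varepsilon^{-1}\big(\nu\log(2/\delta)+\log(n/\eta)\big)\right\rceil$$

*with $C$ sufficiently large. With probability at least $1-\eta$, at every regular step $k\ge k_0$, each eigenvalue of $H$ with $|\operatorname{Im}\lambda|\ge\varepsilon$ is within $\delta$ of a Ritz value.*

*Proof.* By symmetry it suffices to consider the at most $n$ eigenvalues with $\operatorname{Im}\lambda\ge\varepsilon$. Fix one. Factor the polynomial of Theorem 2.2 as $q=aa^\#b$, where the monic polynomial $a$ collects the zeros of $q$ in the disc $|t-\lambda|\le\delta/2$. Then $\deg a\le\nu$, and $b$ is real. Put

$$j=k_0,\qquad f=T_j/T_j(\lambda),\qquad u=a^\#bf.$$

The polynomial $u$ does not depend on $g$. We have $|u(\lambda)|\ge(\delta/2)^{2\nu}$, and $|f|\le\kappa:=4e^{-j\varepsilon/2}$ on $[-1,1]$. We will estimate $|s(u)|$ in two ways.

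*A lower bound.* Write $u(t)=u_e(t^2)+tu_o(t^2)$. Then $s(u)=g^{\rm T}Xg$ for the complex symmetric matrix $X=Mu_e(KM)$. The eigenvalue $-\lambda$ is a zero of $q$ but not of $a$, so $u(-\lambda)=0$ and $u_e(\lambda^2)=u(\lambda)/2$. Hence $KX$ has the eigenvalue $\lambda^2u(\lambda)/2$. It follows that the real or the imaginary part of $X$, call it $X_1$, satisfies $\|X_1\|\ge(\delta/2)^{2\nu+2}$.

In an eigenbasis of $X_1$, the form $g^{\rm T}X_1g$ is $\pm\|X_1\|\xi^2$ plus an independent term, where $\xi$ is standard normal. Since $\xi^2$ has a decreasing density,

$$\Pr\{|g^{\rm T}X_1g|\le\tau\|X_1\|\}\le\Pr\{\xi^2\le2\tau\}\le2\sqrt\tau.$$

A union bound and Markov's inequality show that, with probability at least $1-\eta$,

$$\|g\|^2\le2n/\eta,\qquad|s(u)|\ge\Big(\frac{\eta}{4n}\Big)^2\Big(\frac\delta2\Big)^{2\nu+2}\quad\text{for every such }\lambda.\tag{3.4}$$

*An upper bound.* Suppose that at a regular step $k\ge k_0$ no Ritz value is within $\delta$ of $\lambda$. Since $n_-(S_Z)\le\nu$, Lemma 2.1 applies to $\widehat H=B_Z^{-1}S_Z$ and gives a polynomial $\hat p$. Set

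$$\hat q=\hat p\hat p^\#/|(\hat p\hat p^\#)(\lambda)|.$$

This is a product of at most $2\nu$ factors $(t-\theta)/|\lambda-\theta|$, where each $\theta$ is a Ritz value. Each factor has coefficient norm at most $3/\delta$, so $\|\hat q\|_1\le(3/\delta)^{2\nu}$. By (3.1) and (3.2), the Hermitian form

$$\langle v,w\rangle=s(\hat qvw^\#)$$

is positive semidefinite on polynomials of degree less than $2k-\nu$. These include $u$.

Let $v$ be the Hermite interpolant of $1/\hat q$ at the zeros of $a$. On the disc $|t-\lambda|\le3\delta/4$ we have $|1/\hat q|\le16^\nu$. By Cauchy's formula on its boundary, a divided difference of $1/\hat q$ on $i$ zeros of $a$ has modulus at most $16^\nu(4/\delta)^i$. Newton's formula then gives $\|v\|_1\le(128/\delta)^\nu$.

Define the polynomial $w$ by $\hat qv=1+aw$. On $[-1,1]$ we have $|a|\ge(\delta/2)^\nu$, and so $|w|\le(2/\delta)^{C_1\nu}$ there, with $C_1$ absolute. Since $au=qf$,

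$$s(u)=\langle u,v^\#\rangle-s(qfw).$$

Now $uu^\#=qbff^\#$, so (2.2) yields

$$|s(qfw)|\le4^\nu(2/\delta)^{C_1\nu}\kappa\|g\|^2,\qquad\langle u,u\rangle\le16^\nu\|\hat q\|_1\kappa^2\|g\|^2.$$

Also $\langle v^\#,v^\#\rangle\le\|\hat q\|_1\|v\|_1^2\|g\|^2$, because $\|H\|\le1$. By the Cauchy–Schwarz inequality,

$$|s(u)|\le(2/\delta)^{C_2\nu}e^{-k_0\varepsilon/2}\|g\|^2$$

with $C_2$ absolute. For large $C$ this contradicts (3.4). ∎

### 3.3. Excluding false instabilities.

It remains to decide whether a nonreal Ritz value can be trusted. Let

$$\nu_k=n_-(S_Z)=n_-(V^{\rm T}MV)+n_-(U^{\rm T}KU)$$

be the projected Morse index at step $k$, and put $\nu_k=0$ for $k\le0$. This sequence is nondecreasing and bounded by $\nu$.

**THEOREM 3.3.** *Assume* (1.2) *and $0<\delta\le\varepsilon\le1$. Let $g$ be arbitrary, and set*

$$\ell=\nu+\left\lceil\varepsilon^{-1}\big(2\nu\log(2/\delta)+3\big)\right\rceil.\tag{3.5}$$

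*If step $k$ is regular and $\nu_{k-\ell}=\nu_k$, then every Ritz value with $|\operatorname{Im}\theta|\ge\varepsilon$ is within $\delta$ of an eigenvalue of $H$. In particular, this conclusion fails at no more than $\nu\ell$ regular steps.*

*Proof.* Suppose such a Ritz value $\theta$ is farther than $\delta$ from $\sigma(H)$. Then $|q(\theta)|\ge\delta^{2\nu}$. Let $j=2(\ell-\nu)$ and

$$\gamma=\frac{4^\nu/q(\theta)-1}{T_j(\theta)},\qquad h=4^{-\nu}(1+\gamma T_j),\qquad\omega=1-qh.$$

Then $\omega(\theta)=0$, $\deg\omega\le2\ell$, and $|\gamma|\le1$ by (3.3). Moreover, $1-\omega\omega^\#=qF$ with $F=h+h^\#-qhh^\#$. On $[-1,1]$ we have $0\le q\le4^\nu$, and therefore

$$F\ge2\operatorname{Re}h-4^\nu|h|^2=4^{-\nu}(1-|\gamma T_j|^2)\ge0.$$

By item 1 of Theorem 2.2, for every polynomial $u$,

$$s\big((\omega u)(\omega u)^\#\big)\le s(uu^\#).\tag{3.6}$$

Choose a space $\mathcal N$ of polynomials of degree less than $2(k-\ell)$, of dimension $\nu_{k-\ell}=\nu_k$, on which $s(uu^\#)$ is negative definite. By (3.1), (3.2), and (3.6), the matrix $S_Z$ is negative definite on

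$$\widehat{\mathcal N}=\{(\omega u)(\widehat H)c_0:u\in\mathcal N\},$$

and $\dim\widehat{\mathcal N}=n_-(S_Z)$. Hence $\mathbb C^{2k}=\widehat{\mathcal N}\oplus\mathcal Q$, where $\mathcal Q$ is the $S_Z$-orthogonal complement, and $S_Z$ is positive semidefinite on $\mathcal Q$.

Let $c$ be an eigenvector of $\widehat H$ for $\bar\theta$. From $S_Zc=\bar\theta B_Zc$ and $\theta\notin\mathbb R$ we get $c^*S_Zc=0$ and $S_Zc\ne0$. Also $c^*S_Z\widehat H=\theta c^*S_Z$, so $\omega(\theta)=0$ implies $c\in\mathcal Q$. Semidefiniteness now makes $c$ $S_Z$-orthogonal to $\mathcal Q$ as well as to $\widehat{\mathcal N}$. Thus $S_Zc=0$, a contradiction.

Finally, $\nu_k$ increases at most $\nu$ times, and each increase violates the condition $\nu_{k-\ell}=\nu_k$ for $\ell$ values of $k$. ∎

These results lead to a method that uses only the projection.

**ALGORITHM 3.1.** *Given $\nu$ as in* (1.2), *$\eta$, and $\delta\le\varepsilon/2$, this algorithm solves $\mathrm P(\varepsilon,\delta)$ with probability at least $1-\eta$.*

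1. *Draw a standard Gaussian $g$. Take $k_0$ from Theorem 3.2, and take $\ell$ from* (3.5) *with $\varepsilon/2$ in place of $\varepsilon$.*
2. *Increase $k$ until $k\ge k_0$ and $\nu_{k-\ell}=\nu_k$, or until step $k+1$ is not regular.*
3. *Return the Ritz values at step $k$ with $|\operatorname{Im}\theta|\ge\varepsilon/2$.*

Correctness follows from Lemma 3.1 and Theorems 3.2 and 3.3. The algorithm stops by step $k_0+(\nu+1)\ell$. Waiting for the index to settle may therefore cost a factor of order $\nu$ over (1.3). The next section removes this factor.

## 4. Enclosing the spectrum.

### 4.1. A residual test.

For $A\in\mathcal P_\nu$ of order $m$ and $g\in\mathbb R^m$, define

$$\Phi_N(z)=\min\{\|u(A)g\|:\deg u\le N,\ u(z)=1\}.$$

This is the residual norm after $N$ steps of GMRES on $(A-zI)x=g$. One Arnoldi run of $N$ products determines it for all $z$, through a small Hessenberg least squares problem.

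**ALGORITHM 4.1.** *Given $N$ and $0<\eta<1$, this algorithm returns a probabilistic enclosure of $\sigma(A)$.*

1. *Draw a standard Gaussian $g\in\mathbb R^m$ and perform $N$ Arnoldi steps.*
2. *Return $\Omega_N=\{z:|z|\le1,\ \Phi_N(z)\ge\eta/(3m)\}$.*

Probabilistic eigenvalue bounds based on the components of the starting vector were developed for symmetric matrices in [23]. The algorithm does not use $\nu$, which enters only the estimate of how tight the enclosure is.

**THEOREM 4.1.** *Let $A\in\mathcal P_\nu$ have order $m$. With probability at least $1-\eta$, we have $\sigma(A)\subseteq\Omega_N$ for all $N$, and the following hold whenever $0<\delta\le\varepsilon\le1$ and*

$$N\ge2\nu+1+2\left\lceil\frac{(2\nu+1)\log(2/\delta)+\frac32\log(5m/\eta)}{\varepsilon}\right\rceil.\tag{4.1}$$

1. *Every $z\in\Omega_N$ is at distance less than $\varepsilon$ from a real eigenvalue or less than $\delta$ from some eigenvalue.*
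2. *If $z$ is within $\delta$ of an eigenvalue with $|\operatorname{Im}\lambda|\ge\varepsilon$, then $\operatorname{span}(g,\dots,A^{N-1}g)$ contains a unit vector $v$ with $\|Av-zv\|\le3\delta$.*

*In particular, $\Omega_N$ is within Hausdorff distance $\varepsilon$ of $\sigma(A)$. For $A=H$, the set $\Omega_N\cap\{|\operatorname{Im}z|\ge\varepsilon\}$ solves $\mathrm P(\varepsilon,\delta)$.*

*Proof.* Let $\tau=\eta/(3m)$, and fix a unit left eigenvector $w$ for each eigenvalue $\lambda$. The real or imaginary part of $w^*g$ has variance at least $1/2$, so $\Pr\{|w^*g|<\tau\}\le2\tau/\sqrt\pi$. Thus, with probability at least $1-\eta$, we have $\|g\|^2\le2m/\eta$ and

$$\|u(A)g\|\ge|w^*u(A)g|\ge\tau|u(\lambda)|\tag{4.2}$$

for all polynomials $u$ and all $\lambda\in\sigma(A)$. This proves $\sigma(A)\subseteq\Omega_N$.

Let $|z|\le1$, and suppose $z$ is at distance at least $\varepsilon$ from every real eigenvalue. Then $r(t)=(t-z)(t-\bar z)$ maps $\sigma_{\mathbb R}(A)$ into $[\varepsilon^2,4]$. Let $j$ be the ceiling in (4.1), and put

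$$f(t)=T_j\!\left(\frac{4+\varepsilon^2-2r(t)}{4-\varepsilon^2}\right)\Big/\,T_j\!\left(\frac{4+\varepsilon^2}{4-\varepsilon^2}\right).$$

Then $f(z)=1$, and $|f|\le2\big(\frac{2-\varepsilon}{2+\varepsilon}\big)^j\le2e^{-j\varepsilon}$ on $\sigma_{\mathbb R}(A)$. The polynomial $q_1f$ has degree at most $N$, and (2.3) gives

$$\|q_1(A)f(A)g\|\le2^{d+1}e^{-j\varepsilon}\sqrt{2m/\eta}<\tau\delta^d.\tag{4.3}$$

If also $\operatorname{dist}(z,\sigma(A))\ge\delta$, then $|q_1(z)|\ge\delta^d$, and so $\Phi_N(z)<\tau$. This proves item 1.

For item 2, construct $f$ at the point $\lambda$. Let $\zeta_1,\dots,\zeta_h$ be the zeros of $q_1$ within $\delta$ of $\lambda$, and write $q_1=b\prod_i(t-\zeta_i)$. Set $v_0=b(A)f(A)g$ and $v_i=(A-\zeta_iI)v_{i-1}$. By (4.2) and (4.3), $\|v_0\|\ge\tau\delta^{d-h}$ and $\|v_h\|<\tau\delta^d$. Hence $\|v_i\|<\delta\|v_{i-1}\|$ for some $i$. Since $|z-\zeta_i|\le2\delta$, we can take $v=v_{i-1}/\|v_{i-1}\|$. ∎

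The vector of smallest residual in item 2 is the refined Arnoldi vector [11], which requires no further products.

### 4.2. Preconditioning.

In plane-wave calculations the norms of $K$ and $M$ grow with the energy cutoff, and scaling to (1.2) makes $\varepsilon$ small. The growth comes from a diagonal kinetic energy term common to both blocks. It can be removed by a congruence, which does not increase the Morse index.

**THEOREM 4.2.** *Let $K=D+K_1$ and $M=D+M_1$, where $D\succeq0$ is a known diagonal matrix of arbitrary norm, $\|K_1\|,\|M_1\|\le1$, and $n_-(K)+n_-(M)\le\nu$. For $0<\delta\le\varepsilon\le1$, problem $\mathrm P(\varepsilon,\delta)$ can be solved with probability at least $1-\eta$ using*

$$O\!\left(\nu\log(2/\delta)\cdot\frac{\nu\log(2/\delta)+\log(n/\eta)}{\varepsilon}\right)$$

*products with $K_1$ and $M_1$.*

*Proof.* Write $S=S^0+E$, with $S^0=\operatorname{diag}(D,D)$ and $\|E\|\le1$. Note that $B$ commutes with $S^0$. If $z$ is a unit eigenvector for a nonreal $\lambda$, then $z^*Sz=\lambda z^*Bz$ forces $z^*Sz=0$. Hence $z^*S^0z\le1$, and

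$$|\lambda|=|z^*Hz|\le z^*S^0z+1\le2.$$

The matrix $G=(BS^0-4\mathrm iI)^{-1}$ is explicitly available, and it satisfies $\|G\|\le1/4$ and $\|SG\|\le5/4$. For $1\le\ell\le\infty$ define

$$R_\ell=G\sum_{0\le j<\ell}(-BEG)^j,\qquad A_\ell=B\,(R_\ell^*SR_\ell).$$

We have $\|R_\ell\|\le1/3$, $\|SR_\ell\|\le5/3$, and $\|R_\ell-R_\infty\|\le4^{-\ell}/3$. Consequently $A_\ell\in\mathcal P_\nu$ and $\|A_\ell-A_\infty\|\le2\cdot4^{-\ell}$. A product with $A_\ell$ takes $O(\ell)$ products with $K_1$ and $M_1$.

Since $R_\infty=(H-4\mathrm iI)^{-1}$ and $R_\infty^*S=S(H+4\mathrm iI)^{-1}$, we have $A_\infty=h(H)$, where $h(w)=w/(w^2+16)$. For $|w|,|w'|\le2$,

$$|h(w)-h(w')|=\frac{|w-w'|\,|16-ww'|}{|w^2+16|\,|w'^2+16|}\ge0.03\,|w-w'|.\tag{4.4}$$

Set $\varepsilon'=\varepsilon/50$ and $\delta'=\delta/200$. By Corollary 2.3, some $\ell=O(\nu\log(2/\delta))$ puts $\sigma(A_\ell)$ and $\sigma(A_\infty)$ within Hausdorff distance $\delta'$. Apply Theorem 4.1 to $A_\ell$ with $\varepsilon',\delta'$, let $\Lambda'=\Omega_N\cap\{|\operatorname{Im}z|\ge\varepsilon'\}$, and return

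$$\Lambda=\{w:|w|\le2,\ \operatorname{dist}(h(w),\Lambda')\le\delta'\}.$$

If $\lambda\in\sigma(H)$ and $|\operatorname{Im}\lambda|\ge\varepsilon$, then (4.4) applied to $\lambda$ and $\bar\lambda$ gives $|\operatorname{Im}h(\lambda)|\ge0.03\varepsilon$. An eigenvalue of $A_\ell$ within $\delta'$ of $h(\lambda)$ therefore belongs to $\Lambda'$, and so $\lambda\in\Lambda$.

Conversely, if $w\in\Lambda$, then $|h(w)-h(\lambda)|\le3\delta'$ for some $\lambda\in\sigma(H)$ with $|\operatorname{Im}h(\lambda)|\ge\varepsilon'-2\delta'>0$. This $\lambda$ is nonreal, so $|\lambda|\le2$, and (4.4) gives $|w-\lambda|\le\delta$. ∎

## 5. A lower bound.

We now allow any randomized algorithm that chooses at most $N$ real vectors $v$ adaptively, receives both $Kv$ and $Mv$ for each, and performs unlimited computation in between. Let $\alpha(H)=\max\{\operatorname{Im}\lambda:\lambda\in\sigma(H)\}$ be the largest growth rate.

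**THEOREM 5.1.** *There is an absolute constant $c>0$ with the following property. Let $\nu\ge1$ and $0<\delta\le\varepsilon\le c$, and suppose that*

$$N_*:=\frac{\nu\log(2\varepsilon/\delta)+\log n}{\varepsilon}\le n^{1/4}.$$

*Any algorithm that distinguishes $\alpha(H)\ge\varepsilon$ from $\alpha(H)\le\varepsilon-\delta$, with probability at least $2/3$ on every such input satisfying* (1.2), *requires $N\ge cN_*$.*

The proof is in the appendix. A solution of $\mathrm P(\varepsilon,\delta/3)$ makes this distinction, so Theorems 4.1 and 5.1 combine as follows.

**COROLLARY 5.2.** *Let $\varepsilon$ be smaller than a suitable absolute constant, let $0<\delta\le\varepsilon^2$, and suppose that $\varepsilon^{-1}(\nu\log(1/\delta)+\log n)\le n^{1/4}$. The number of products necessary and sufficient to solve $\mathrm P(\varepsilon,\delta)$ with probability $2/3$ on the class* (1.2) *is*

$$\Theta\!\left(\frac{\nu\log(1/\delta)+\log n}{\varepsilon}\right).$$

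The term $\varepsilon^{-1}\log n$ is familiar from symmetric problems [3, 20]. We use the reduction to block Krylov information due to Chewi et al. [4]; see also [3, 7]. The new part of the bound is the term containing $\nu$. It comes from coupling a hidden symmetric matrix to a Jordan chain of length about $\nu/2$, which amplifies an exponentially small uncertainty.

## 6. Concluding remarks.

Once definiteness is lost, the Morse index governs the cost of the LR eigenvalue problem. It bounds the sensitivity of the spectrum, controls the convergence of the structure-preserving projection on Krylov pairs, and enters the optimal number of products linearly.

Several questions remain. When $\delta$ is comparable to $\varepsilon$, as in a plain stability test, our upper and lower bounds can differ by a factor of order $\log(1/\varepsilon)$. We do not claim that Algorithm 3.1 or Theorem 4.2 is optimal, and the accuracy guarantees require an upper bound on the Morse index. The locally optimal recurrences of [2] are not covered. Finally, we have not analyzed rounding errors or performed numerical experiments. Remark 2.1 shows that, in the worst case, the data must be known to the order of $\nu\log(1/\delta)$ digits.

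## Appendix. Proof of Theorem 5.1.

We begin with the reduction of [4], in a form that allows side information.

**LEMMA A.1.** *Let $D$ be real symmetric, let $Z=[z_0,\dots,z_N]$ have independent standard Gaussian entries, and let $O$ be an independent Haar orthogonal matrix. Suppose an algorithm receives data $Y=Y(D,z_0)$ and the vector $O^{\rm T}z_0$, and makes $N$ adaptive products with $X=O^{\rm T}DO$. Then its output can be simulated, without other knowledge of $D$, from $Y$ and*

$$\Gamma_i=Z^{\rm T}D^iZ,\qquad0\le i\le2N.$$

*Proof.* We sample $O$ only as it is needed. Maintain orthonormal lists $(a_i)$ and $(b_i)$ with $Oa_i=b_i$. Conditional on the past, $O$ is uniform among the orthogonal matrices satisfying these constraints. Store each $a_i$ explicitly, and each $b_i$ as a formal combination of vectors $D^jz_l$. Start with $b_1=z_0/\|z_0\|$ and a uniform unit vector $a_1$.

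Let $v$ be query number $t$. If $v\notin\operatorname{span}(a_i)$, append its normalized orthogonal component to $(a_i)$. The image of this vector is uniform on the unit sphere orthogonal to the current $b_i$. We realize that image as the normalized projection of the unused vector $z_t$.

Now $DOv$ is a known formal combination. If it is not in $\operatorname{span}(b_i)$, append its normalized orthogonal component to $(b_i)$, and draw the preimage uniformly from the unit sphere orthogonal to the current $a_i$. This determines $Xv$. Only powers $D^j$ with $j\le N$ occur, so the $\Gamma_i$ supply all the inner products used. ∎

We write $d_{\rm TV}$ for total variation distance.

**LEMMA A.2.** *Let $W$ be the Gram matrix of $N+1$ independent standard Gaussian vectors in $\mathbb R^r$, where $r\ge2N+4$. For $\beta\in\mathbb R$ and $y\in\mathbb R^{N+1}$,*

$$d_{\rm TV}(W,\,W+\beta yy^{\rm T})\le|\beta|\,\|y\|^2/\sqrt r.$$

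*Proof.* By rotation invariance we may assume that only the first diagonal entry is shifted. Project the first Gaussian vector onto the span of the others. This writes the entry as a function of the other entries plus an independent $\chi^2_{r-N}$ variable. The density of that variable is unimodal, and by Stirling's formula it is at most $1/(2\sqrt{\pi(r-N-2)})\le1/\sqrt r$. Shifting a unimodal density by $h$ changes it in total variation by at most $|h|$ times its maximum. ∎

*Proof of Theorem* 5.1. It suffices to construct inputs with $\|K\|,\|M\|\le3$. Indeed, one can apply the construction with $3\varepsilon$ and $3\delta$ and then divide both blocks by $3$.

Suppose an algorithm succeeds with $N=\lfloor c_1N_*\rfloor$ products, where $c_1$ is a small absolute constant. By taking $c$ small, we ensure that $N\ge1$ and that $n\ge\varepsilon^{-4}$ is large. Put

$$L=2N+1,\qquad d=\lceil\nu/2\rceil,\qquad r=\left\lfloor\frac{n-d}{L+1}\right\rfloor\ge\tfrac12n^{3/4}\ge2N+4.$$

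Let $t_0,\dots,t_L$ be the extreme points of $T_L$, mapped affinely to $[3\varepsilon^2,3\varepsilon^2+1/4]$. Let $\beta_l$ be the values at $-\varepsilon^2$ of the corresponding Lagrange basis polynomials. Their signs alternate, so

$$\sum_l\beta_lf(t_l)=f(-\varepsilon^2)\quad(\deg f\le L),\qquad\sum_l|\beta_l|=T_L(1+32\varepsilon^2)\le e^{8L\varepsilon}.\tag{A.1}$$

Below, $D_0$ is a diagonal matrix whose eigenvalues are the $t_l$, each with multiplicity at least $r$. Its moment matrices in Lemma A.1 are $\sum_lt_l^iW_l$, where the $W_l$ are independent Gram matrices to which Lemma A.2 applies.

*Case 1: $\nu\log(2\varepsilon/\delta)\le32\log n$.* Take $M=I$ and $K=O^{\rm T}\operatorname{diag}(D_0,t_*)O$, with $D_0$ of order $n-1$ and $t_*\in\{t_0,-\varepsilon^2\}$. The Morse index is at most $1$, and $\alpha(H)$ is $0$ or $\varepsilon$, respectively. We have

$$\Gamma_i=\sum_lt_l^iW_l+t_*^i\xi\xi^{\rm T},$$

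where $\xi\in\mathbb R^{N+1}$ is an independent standard Gaussian vector. For $t_*=t_0$, the last term amounts to shifting $W_0$ by $\xi\xi^{\rm T}$. For $t_*=-\varepsilon^2$, by (A.1) it amounts to shifting each $W_l$ by $\beta_l\xi\xi^{\rm T}$.

For small $c_1$ we have $e^{8L\varepsilon}\le n^{1/16}$. By Lemmas A.1 and A.2, the two output distributions differ by at most

$$2(N+1)e^{8L\varepsilon}/\sqrt r\le3n^{-1/16}<1/3.$$

This contradicts success with probability $2/3$.

*Case 2: $\nu\log(2\varepsilon/\delta)>32\log n$.* We proceed in four steps.

1. *A symmetric pencil with prescribed determinant.* Let $\phi(x)=[1,x,\dots,x^{d-1}]^{\rm T}$. For a polynomial $Q$ of degree at most $d$, define the symmetric Bézout matrices $F_Q$ and $G_Q$ by

$$\phi(x)^{\rm T}F_Q\phi(y)=\frac{Q(x)-Q(y)}{x-y},\qquad\phi(x)^{\rm T}G_Q\phi(y)=\frac{yQ(x)-xQ(y)}{x-y}.$$

They are linear in $Q$ and have norm at most $\|Q\|_1$. The matrix $F_{x^d}$ is the reversal matrix. Adding a constant $m$ to $Q$ leaves $F_Q$ unchanged and subtracts $me_1e_1^{\rm T}$ from $G_Q$.

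The definitions give $(G_Q-xF_Q)\phi(x)=-Q(x)e_1$. For monic $Q$ of degree $d$ we have $\det F_Q=\pm1$, and hence

$$\det(G_Q-xF_Q)=\pm Q(x).\tag{A.2}$$

This follows first when $Q$ has simple zeros, and then in general by continuity.

2. *The two inputs.* Let $D_0$ have order $n-d$, and let $X=O^{\rm T}D_0O$. Put

$$s_0=(\varepsilon-\delta)^2,\qquad\tau_l=t_l+s_0,\qquad\gamma=\frac{(3\varepsilon^2)^{d+1}}{21n},\qquad b=\sqrt\gamma\,O^{\rm T}z_0.$$

For $a\in\mathbb R^{L+1}$ define

$$m_a(\mu)=\gamma\sum_l\frac{a_l}{t_l-\mu},\qquad Q_a(x)=x^d-\gamma\sum_la_l\sum_{j=0}^{d-1}\frac{x^j}{\tau_l^{j+1}}.$$

With $x=\mu+s_0$, summing the geometric series gives

$$Q_a(x)+m_a(\mu)=x^d\left(1+\gamma\sum_l\frac{a_l}{\tau_l^d(t_l-\mu)}\right).\tag{A.3}$$

Let $w_l$ be the first diagonal entry of $W_l$, so that $b^{\rm T}(X-\mu I)^{-1}b=m_w(\mu)$. Let

$$v_l=(-1)^de^{-8L\varepsilon}\beta_l(t_l+\varepsilon^2).$$

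By (A.1),

$$\sum_l|v_l|\le1,\qquad\sum_lv_lt_l^i=0\quad(0\le i\le2N),\qquad m_v(-\varepsilon^2)=(-1)^d\gamma e^{-8L\varepsilon}.\tag{A.4}$$

The two inputs are obtained by taking $Q=Q_w$ and $Q=Q_{w+v}$ in

$$K=\begin{bmatrix}G_Q-s_0F_Q&e_1b^{\rm T}\\ be_1^{\rm T}&X\end{bmatrix},\qquad M=\begin{bmatrix}F_Q^{-1}&0\\0&I\end{bmatrix}.$$

Consider the event $\|z_0\|^2\le20n$, which has probability at least $0.95$. On this event both choices $a=w$ and $a=w+v$ satisfy $\sum_l|a_l|\le21n$. Thus

$$\|Q-x^d\|_1\le\sum_{j\ge1}(3\varepsilon^2)^j\le\tfrac12,\qquad\|b\|\le1.$$

It follows that $\|K\|\le3$, $\|M\|\le2$, and $n_-(M)=\lfloor d/2\rfloor$. Since $X\succ0$, also $n_-(K)\le d$. The Morse index is therefore at most $2d-1\le\nu$.

3. *Their growth rates.* Taking a Schur complement in $K-\mu M^{-1}$ and using (A.2), we see that $\mu\notin\sigma(X)$ is an eigenvalue of $KM$ exactly when

$$Q(\mu+s_0)+m_w(\mu)=0.$$

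For $Q=Q_w$, the factor in parentheses in (A.3) is nonreal for nonreal $\mu$ and positive for $\mu\le0$. Every eigenvalue of $KM$ other than $-s_0$ is therefore positive, and $\alpha(H)=\varepsilon-\delta$.

For $Q=Q_{w+v}$, let $\psi(\mu)=(-1)^d(Q(\mu+s_0)+m_w(\mu))$. This function is continuous on $(-\infty,0]$ and tends to $+\infty$ as $\mu\to-\infty$. Since $0<\varepsilon^2-s_0\le2\varepsilon\delta$, equations (A.3) and (A.4) give, on the event above,

$$\psi(-\varepsilon^2)\le2(2\varepsilon\delta)^d-\gamma e^{-8L\varepsilon}.$$

The right-hand side is nonpositive provided that

$$8L\varepsilon+\log(14n/\varepsilon^2)\le d\log\frac{3\varepsilon}{2\delta}.\tag{A.5}$$

The right-hand side of (A.5) is at least $\frac\nu4\log(2\varepsilon/\delta)$. Each term on the left is at most $\frac\nu8\log(2\varepsilon/\delta)$. For the first this holds when $c_1$ is small, and for the second it follows from $\log(14n/\varepsilon^2)\le4\log n$. Hence $\psi$ has a zero $\mu\le-\varepsilon^2$, and $\alpha(H)\ge\varepsilon$.

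4. *They cannot be distinguished.* Reveal $Q$ and $b$ to the algorithm. Each query then reduces to one product with $X$, so by Lemma A.1 the output can be simulated from $(Q,\Gamma_0,\dots,\Gamma_{2N})$.

For the first input these data are a fixed function of $(W_l)_l$. By (A.4), for the second input they are the same function of $(W_l+v_le_1e_1^{\rm T})_l$. Lemma A.2 bounds the total variation distance of the two outputs by $1/\sqrt r<1/4$.

On the other hand, the algorithm gives the respective answers with probability at least $0.95\cdot\frac23>0.63$ under the two distributions. Their total variation distance is thus greater than $0.26$, a contradiction. ∎
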